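\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathcal V}
\newcommand{\W}{\mathcal W}
\newcommand{\Opt}{\operatorname{Opt}}
\newcommand{\sgn}{\operatorname{sgn}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Arbitrarily slow convergence of trained parameters in neural SDEs:\\ examples with analytic activations and common noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study neural SDEs in which $N$ samples are steered by one control and perturbed by one common Brownian motion. Liao, M\'esz\'aros, Mou and Zhou proved that the trained parameters converge as fast as the empirical measure if the horizon is short or the data are convex. We show that no rate survives when both conditions are dropped, even for trigonometric activations. Given any nonzero noise intensity, horizon and regularization weight, and any sequence $r_N\to0$, we construct a scalar model that satisfies their remaining assumptions. It is analytic in the state and the parameter, and smooth but not analytic in time. For uniformly distributed samples, with probability tending to one, every trained control stays at distance at least $r_N$ from the whole set of optimal controls of the limit problem. Without noise, the same model converges at an algebraic rate. A second example, with affine dynamics in the plane, shows that arbitrarily slow convergence is compatible with a unique optimal control.
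\end{abstract}

\section{Introduction}
A network trained on a finite sample should be close to a network trained on the underlying distribution. For the minimal cost, this usually follows from a uniform law of large numbers. For the trained parameters, one also needs to know how fast the cost grows away from its minimizers. We show that a common noise can make this growth arbitrarily slow, in a class of models where it is always algebraic without noise.

We work with the neural SDEs of Liao, M\'esz\'aros, Mou and Zhou \cite{LMMZ}, without measure dependence or running loss:
\begin{equation}\label{sde}
dX^\theta_t(x)=f\big(t,\theta_t,X^\theta_t(x)\big)\,dt+\sigma\,dW_t,\qquad X^\theta_0(x)=x\in\R.
\end{equation}
Time is the depth of the network. All inputs share the noise $W$ and the adapted scalar parameter $\theta$. Training on a distribution $\mu$ means minimizing
\begin{equation}\label{cost}
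J_\mu(\theta)=\frac\lambda2\E\int_0^T\theta_t^2\,dt+\int_\R\ell^\theta(x)\,\mu(dx),\qquad \ell^\theta(x):=\E\,U\big(X^\theta_T(x)\big).
\end{equation}
Training on samples $x_1,\dots,x_N$ corresponds to $\mu^N=\frac1N\sum_i\delta_{x_i}$.

Under a hypothesis (R), which makes the Hamiltonian strongly convex in $\theta$, it is proved in \cite{LMMZ} that the minimal costs converge at the rate of the Wasserstein distance between $\mu^N$ and $\mu$. The same rate is obtained there for the optimal parameters, either for short horizons or under further convexity in the state \cite[Propositions 2.7 and 4.5]{LMMZ}.

Other rates for optimal parameters rest on nondegeneracy \cite{EHL} or on strong regularization \cite{JSS,BCFH}. For entropic mean field neural ODEs, nondegeneracy holds on an open dense set of distributions \cite{DD}. Without such conditions, Bo, Capponi and Liao \cite{BCL} obtain qualitative convergence of relaxed minimizers in a related model. Melnikov and Milz \cite{MM} obtain the rate $N^{-1/2}$ for values and criticality measures of deterministic control-affine ensembles. Neither work gives a rate for the distance to the minimizers.

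For merely smooth data no such rate can be expected, since a smooth function can have a flat minimum. But many standard activations are analytic, and for $\sigma=0$ analyticity removes this obstruction. The method of {\L}ojasiewicz and Simon \cite{Simon}, which was used for the training dynamics of neural ODEs in \cite{Isobe}, gives an algebraic rate under (R) for every horizon and every distribution. We record this in Proposition \ref{deterministic} for comparison. It suggests that the results of \cite{LMMZ} should extend to nonconvex analytic models, perhaps with a smaller exponent.

Our \emph{first main result}, Theorem \ref{main}, shows that they do not extend with any modulus of continuity. For every $\sigma\ne0$, arbitrarily slow convergence occurs within the family
\begin{equation}\label{family}
f(t,\theta,x)=a(t)\sin(\gamma\theta)\cos x+b(t)\sin x,\qquad U(x)=K(1+\cos2x),
\end{equation}
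where $a,b$ are smooth, (R) holds, and $\mu$ is uniform on $[0,2\pi]$. The lower bound holds for all large $N$ and concerns the distance to the set of all optimal controls, so it is not an effect of choosing among several minimizers. A two-point version applies to every learning algorithm.

The mechanism is the following. Modulo $2\pi$, the noise leaves the uniform distribution invariant, so it is felt only after a layer has deformed that distribution. In the last layers there are two equally good deformations, distinguished by a sign. We place a short block of layers in front of them. In its first half the controller commits to a sign. In its second half the noise reverses that sign with probability close to $1/4$. The new problem again offers two equally good choices, which are half as far apart as before. This factor does not deteriorate as the amplitude of the block tends to zero. Iterating, we obtain controls whose distance to the optimum decays geometrically, while their excess cost decays as fast as we please.

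The main difficulty is to show that each tie is exact, since the controller might prefer to wait and let the noise decide. We exclude this by a reflection argument (Lemmas \ref{foc} and \ref{crossing}).

Our \emph{second main result}, Theorem \ref{planar}, uses the same mechanism in the plane, with affine dynamics and samples that take two values. There the optimal control is unique, and the trained parameters converge to it in $L^2$ more slowly than a prescribed rate.

\medskip
{\bf Further remarks.} The reduction of \eqref{family} to a flow of the unit disk comes from the theory of phase oscillators \cite{WS,MMS}. Blocks accumulating at the initial time go back to Tsirelson's equation \cite{Tsirelson}; see \cite{CR} for a related phenomenon in stochastic control. Those works concern strong solvability rather than rates. Arbitrarily slow rates are classical in nonparametric learning \cite{Devroye}, where they come from the choice of the distribution. Here the distribution is fixed, and the prescribed rate enters through $a$ and $b$.

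These two functions are flat at $t=0$, and we do not know whether the phenomenon occurs for data that are also analytic in time. We make no claim about generic distributions, or about uniqueness in the scalar example.

\medskip
Section \ref{sec2} states the assumptions and results. Section \ref{sec3} studies an auxiliary problem on the disk and the effect of one block. Section \ref{sec4} assembles the blocks and proves Theorem \ref{main}. Section \ref{sec5} treats the planar example, and the Appendix treats the case $\sigma=0$.

\section{The training problem, assumptions and main results}\label{sec2}
A \emph{control} on $[s,T]$ is a filtered probability space carrying a Brownian motion $W$ and a progressively measurable real process $\theta$ with $\E\int_s^T\theta_t^2dt<\infty$. Only the law of $(W,\theta)$ matters. This class contains the admissible controls of \cite{LMMZ} and gives the same infimum.

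For $t>s$, the \emph{continuation} $\theta^{t,\omega}$ is the regular conditional law of $(W-W_t,\theta)$ on $[t,T]$ given the past up to $t$. It is almost surely a control. The dynamic programming principle holds, and the continuation of an optimal control is almost surely optimal from the state reached at time $t$. We refer to \cite{ENJ,ET} for these facts.

Let $\V(\mu)=\inf J_\mu$, and let $\Opt(\mu)$ be the set of minimizers. We call the function $\ell^\theta$ in \eqref{cost} the \emph{profile} of $\theta$, and set
\[
d_\mu(\theta):=\inf_{\theta^*\in\Opt(\mu)}\|\ell^\theta-\ell^{\theta^*}\|_\infty,\qquad
\mathcal O_N:=\Big\{\theta:\ J_{\mu^N}(\theta)\le\V(\mu^N)+\frac1N\Big\}.
\]
Thus $\mathcal O_N$ contains all exact and all nearly exact outcomes of training.

\begin{assumption}\label{analytic}
We have $U\ge0$. For some $r>0$, the functions $f,\partial_tf,U$ extend to bounded continuous functions on $\{t\in[0,T],\ |\Im\theta|<r,\ |\Im x|<r\}$ that are holomorphic in $(\theta,x)$.
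\end{assumption}

This implies \cite[Assumption 2.1]{LMMZ}. Let $V^\epsilon_N(t,x_1,\dots,x_N)$ be the value of the $N$-sample problem started at time $t$, when each particle also receives an independent noise of intensity $\epsilon\ge0$. For our data, the hypothesis of \cite{LMMZ} follows from the next condition, to which we give the same name.

\medskip
\noindent{\bf Hypothesis (R).} There is $\Gamma$ such that $|\partial_{x_i}V^\epsilon_N|\le\Gamma/N$ a.e.\ for all $N,i,\epsilon$, and $\lambda>\Gamma\|\partial^2_{\theta\theta}f\|_\infty$.

\begin{theorem}\label{main}
Let $\sigma\ne0$, $\lambda>0$, $T>0$ and $0<r_N\to0$. Let $x_1,x_2,\dots$ be independent samples from the uniform distribution $\mu$ on $[0,2\pi]$. There are $K,\gamma>0$ and $a,b\in C^\infty([0,T])$ such that \eqref{family} satisfies Assumption \ref{analytic} and Hypothesis {\rm(R)}, the latter also when the noise is removed, and the following hold.
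\begin{enumerate}
\item[(i)] $\Opt(\mu)\ne\emptyset$, and $\sup_{\theta\in\mathcal O_N}d_\mu(\theta)\to0$ almost surely.
\item[(ii)] With probability tending to one, $d_\mu(\theta)\ge r_N$ for all $\theta\in\mathcal O_N$.
\item[(iii)] There are distributions $\mu_N^\pm$ with analytic densities $d\mu_N^\pm/d\mu=1+O(1/N)$ such that, for large $N$, every optimal profile for $\mu_N^+$ is at uniform distance more than $2r_N$ from every optimal profile for $\mu_N^-$. Under one of these two distributions, any given estimator based on $N$ samples misses all optimal profiles by at least $r_N$ with probability at least $\frac12-o(1)$.
\end{enumerate}
\end{theorem}

If $\theta$ and $\theta^*$ are driven by the same $W$, Gr\"onwall's lemma gives $\|\ell^\theta-\ell^{\theta^*}\|_\infty\le C\,\E\int_0^T|\theta_t-\theta_t^*|dt$. Since $r_N$ may be replaced by $\sqrt{r_N}$, the lower bound (ii) also holds for the parameters themselves, however the two controls are coupled. The minimal costs, in contrast, converge at the rate $\W_1(\mu^N,\mu)$, which is of order $N^{-1/2}$.

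\begin{corollary}\label{modulus}
Let $\varpi:[0,\infty)\to[0,\infty)$ be continuous and increasing, with $\varpi(0)=0$. There is a model as in Theorem \ref{main} for which neither of the estimates
\[
d_\mu(\theta)\le C\varpi\big(J_\mu(\theta)-\V(\mu)\big)\ \text{ for all }\theta,\qquad
d_\mu(\theta)\le C\varpi\big(\W_2(\nu,\mu)\big)\ \text{ for all empirical $\nu$ and }\theta\in\Opt(\nu)
\]
holds with a finite $C$.
\end{corollary}
\begin{proof}
Take $r_N=\varpi(N^{-1/5})^{1/2}$ and $\theta\in\Opt(\mu^N)$, which exists by Lemma \ref{existence}. With probability tending to one, both arguments of $\varpi$ are at most $N^{-1/5}$, while $d_\mu(\theta)\ge r_N$.
\end{proof}

The next statement shows that the noise is responsible. It applies in particular to the data of Theorem \ref{main}.

\begin{proposition}\label{deterministic}
Let $\sigma=0$, take controls to be deterministic, and suppose Assumption \ref{analytic} and Hypothesis {\rm(R)}. Optimal controls exist, and for each $\mu\in\mathcal P_1(\R)$ there are $C,\alpha>0$ such that
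\[
\inf_{\theta^*\in\Opt(\mu)}\|\theta-\theta^*\|_\infty\le C\,\W_1(\nu,\mu)^\alpha\qquad\text{for all }\nu\in\mathcal P_1(\R),\ \theta\in\Opt(\nu).
\]
\end{proposition}

For the last result the state is $x=(x',x'')\in\R^2$. Take $T=2$, $\lambda=1$ and
\begin{equation}\label{plane}
dX'_t=dW_t,\qquad dX''_t=\big(a(t)\theta_t+b(t)X'_t\big)dt,\qquad U(x)=2+2\cos x''.
\end{equation}

\begin{theorem}\label{planar}
Let $0<r_N\to0$, and let the samples be independent and uniform on $\{(0,\pm\pi/3)\}$. There are $a,b\in C^\infty([0,2])$ such that the limit problem for \eqref{plane} has a unique optimal control $\theta^*$, which is adapted to $W$. Moreover, $\sup_{\theta\in\mathcal O_N}\E\int_0^2|\theta_t-\theta_t^*|^2dt\to0$ almost surely, and with probability tending to one,
\[
\E\int_0^2|\theta_t-\theta^*_t|\,dt\ge r_N\qquad\text{for all }\theta\in\mathcal O_N.
\]
\end{theorem}

\section{The auxiliary problem on the disk and its singularities}\label{sec3}
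Until Section \ref{return} we use a normalized model, with $\lambda=1$, $0<\sigma\le1$, terminal time $1$, and an initial time that may be negative. For a fixed $M\ge1$, let
\begin{equation}\label{normal}
f=2a(t)\varphi(\theta)\cos x-2b(t)\sin x,\qquad\varphi(\theta)=M\sin(\theta/M),\qquad U=1+\cos2x.
\end{equation}
The coefficients will always satisfy
\begin{equation}\label{standing}
a\ge0,\qquad\int a^2dt\le5,\qquad\int(Ma+|b|)\,dt\le2M+1.
\end{equation}
We also fix $\chi\in C_c^\infty(0,1)$ with $\chi\ge0$ and $\int\chi^2=1$.

\subsection{The auxiliary problem and the optimality conditions}
The process $e^{iX_t}$ solves
\begin{equation}\label{disk}
dz_t=\big[ia\varphi(\theta_t)(1+z_t^2)+b(1-z_t^2)\big]dt+i\sigma z_t\circ dW_t.
\end{equation}
We consider this equation on the closed unit disk, starting at time $s$. It is solved path by path, since with $w_t=\sigma(W_t-W_s)$ it reads
\begin{equation}\label{rotating}
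\frac d{dt}\big(e^{-iw_t}z_t\big)=e^{-iw_t}\big[ia\varphi(\theta_t)(1+z_t^2)+b(1-z_t^2)\big].
\end{equation}
We write $\rho=\max|w_t|$, the maximum being over the time interval under consideration. We have $\frac d{dt}|z|^2=2(a\varphi\Im z+b\Re z)(1-|z|^2)$. Hence the disk is invariant and
\begin{equation}\label{radius}
|z_t|\le|z_s|+\int_s^t(a|\varphi(\theta)|+|b|)\,dr.
\end{equation}
The flow $\Phi_{s,t}$ of \eqref{disk} is holomorphic, with
\begin{equation}\label{derivative}
\Phi'_{s,t}(z_s)=\exp\Big(iw_t+2\int_s^t(ia\varphi(\theta_r)-b)z_r\,dr\Big).
\end{equation}
By \eqref{standing}, the gradient and Hessian of $Q_t(z):=\Re\big(\Phi_{t,1}(z)^2\big)$ are therefore bounded by a deterministic constant $C_0$ that depends only on $M$. Define
\[
\ell_t^\theta(z)=1+\E Q_t(z),\qquad J(t,z;\theta)=\frac12\E\int_t^1\theta_r^2dr+\ell_t^\theta(z),\qquad V(t,z)=\inf_\theta J(t,z;\theta).
\]

The function $\ell_t^\theta$ is harmonic, and $x\mapsto\ell_t^\theta(e^{ix})$ is the profile of $\theta$. So $J(t,z;\cdot)$ is the training cost for the Poisson kernel with pole $z$, and $z=0$ corresponds to the uniform distribution $\mu$. Conditioning gives
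\begin{equation}\label{chain}
\ell_s^\theta(z)=\E\big[\ell_t^{\theta^{t,\omega}}(\Phi_{s,t}(z))\big].
\end{equation}
The function $V(t,\cdot)$ is $C_0$-Lipschitz, and $V(t,z)-C_0|z|^2/2$ is concave. Since $(z,\theta,W)\mapsto(\bar z,-\theta,-W)$ preserves \eqref{disk} and the cost, $V(t,\bar z)=V(t,z)$.

\begin{lemma}\label{existence}
For every initial distribution an optimal control exists, and every optimal control satisfies $|\theta|\le\pi M/2$. Every minimizing sequence has a subsequence whose profiles converge uniformly to an optimal profile.
\end{lemma}
\begin{proof}
Put $u=\varphi(\theta)$. Replacing $\theta$ by $M\arcsin(u/M)$ preserves the dynamics, and strictly reduces $|\theta|$ where $|\theta|>\pi M/2$. In terms of $u$, the dynamics are affine and the running cost $\frac12M^2\arcsin^2(u/M)$ is convex.

The set $\{|u|\le M\}$ is compact and metrizable in the weak topology of $L^2(dt)$, so the laws of $(W,u)$ are tight. In any limit, $W$ is a Brownian motion for the joint filtration. By \eqref{rotating}, the flow is a continuous function of $(W,u)$, uniformly in its starting point. The running cost is lower semicontinuous. The claims follow.
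\end{proof}

The \emph{slope} of a control at $(t,z)$ is $p=\frac d{d\eta}\ell_t^\theta(z+i\eta)|_{\eta=0}$. If the control is optimal at $(t,z)$, then
\begin{equation}\label{super}
V(t,z+i\eta)\le V(t,z)+p\eta+C_0\eta^2/2.
\end{equation}
By semiconcavity, the \emph{kink}
\[
\kappa(t):=\lim_{\eta\downarrow0}\frac{V(t,0)-V(t,i\eta)}\eta
\]
exists. By \eqref{super}, for almost every $\eta$ the derivative of $\eta\mapsto V(t,i\eta)$ equals the slope of any optimal control at $(t,i\eta)$. Bounds on these slopes for all small $\eta>0$ therefore give the same bounds on $-\kappa(t)$.

\begin{lemma}\label{foc}
Along an optimal trajectory, $dt\otimes d\PP$-almost everywhere,
\[
|\theta_t|\le2C_0a(t),\qquad\text{and}\qquad\varphi(\theta_t)\ge-4C_0a(t)\Im z_t\quad\text{if }\Im z_t>0.
\]
\end{lemma}
\begin{proof}
Identify $\mathbb C$ with $\R^2$, and let $P_t=\E[\nabla Q_t(z_t)\mid\mathcal F_t]$, so that $|P_t|\le C_0$. Differentiating the cost along bounded adapted perturbations of $\theta$ gives
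\begin{equation}\label{first}
\theta_t=-a(t)\cos(\theta_t/M)\,\langle P_t,i(1+z_t^2)\rangle.
\end{equation}
This proves the first bound.

Fix $t$ and $H\in\mathcal F_t$. On $H$, reverse the signs of $\theta$ and of the increments of $W$ after time $t$. The result is a control with the same running cost. On $H$, its terminal state is the conjugate of $\Phi_{t,1}(\bar z_t)$. Optimality and Taylor's formula give
\[
0\le\E\big[\mathbf 1_H(Q_t(\bar z_t)-Q_t(z_t))\big]\le\E\big[\mathbf 1_H\big(-2\Im z_t\Im P_t+2C_0(\Im z_t)^2\big)\big].
\]
Thus $\Im P_t\le C_0\Im z_t$ where $\Im z_t>0$. On that set,
\[
\langle P_t,i(1+z_t^2)\rangle=-2\Re z_t\Im z_t\Re P_t+\big(1+\Re(z_t^2)\big)\Im P_t\le4C_0\Im z_t.
\]
Both $\cos(\theta/M)$ and $\varphi(\theta)/\theta$ lie in $[0,1]$ for $|\theta|\le\pi M/2$, so \eqref{first} gives the second bound.
\end{proof}

The next lemma says that a commitment to a sign is kept unless the noise makes a large rotation. It is essential that the threshold does not depend on $\eta$.

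\begin{lemma}\label{crossing}
Suppose $b=0$ on $[s,s']$, and let $\theta$ be optimal at $(s,i\eta)$, where $0<\eta<1$. On the event $\{\rho\le\rho_0\}$, with $\rho_0=\frac12e^{-40C_0}$, we have $\Im z_t>0$ for all $t\in[s,s']$.
\end{lemma}
\begin{proof}
Until $\Im z$ first vanishes, write $z=i|z|e^{i\psi}$, with $|\psi|<\pi/2$ and $\psi_s=0$. Then
\[
\frac{d|z|}{dt}=a\varphi(\theta)(1-|z|^2)\cos\psi,\qquad d\psi=-a\varphi(\theta)\big(|z|+|z|^{-1}\big)\sin\psi\,dt+\sigma dW.
\]
By Lemma \ref{foc}, $\frac d{dt}|z|\ge-4C_0a^2|z|$, so $|z|$ stays bounded away from zero. Also, the drift of $\psi$ multiplied by $\sgn\psi$ is at most $8C_0a^2|\psi|$. Applying Gr\"onwall's lemma from the last zero of $\psi$ before $t$, and using \eqref{standing}, we get $|\psi_t|\le2\rho e^{40C_0}\le1$. Hence $\Im z$ cannot vanish.
\end{proof}

\subsection{The creation of a kink}
\begin{lemma}\label{base}
Let $a=2\chi$ and $b=0$ on $[0,1]$. If $\sigma$ is small enough, depending on $M$, then $\kappa(0)>0$.
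\end{lemma}
\begin{proof}
For $\sigma=0$ and $z=0$, the control $\theta=\delta a$ costs $1-14\delta^2+O(\delta^4)$. Hence there is $c_0>0$ such that $V(0,i\eta)\le1-2c_0$ for all small $\sigma$ and $\eta\in(0,\frac12)$.

Let $\theta$ be optimal at $(0,i\eta)$, and put $y=\tanh\big(\operatorname{artanh}\eta+\int_0^1a\varphi(\theta)dt\big)$. Then $1-y^2\ge c_1$ for some $c_1=c_1(M)>0$. Comparing \eqref{rotating} and \eqref{derivative}, path by path, with the same equations for $w=0$, we find
\[
|z_1-iy|+\Big|\Phi'_{0,1}(i\eta)-\frac{1-y^2}{1-\eta^2}\Big|\le C(M)\rho.
\]
Since $\E\Re(z_1^2)\le-2c_0$, we have $\E y^2\ge c_0$ for small $\sigma$. By Lemma \ref{crossing}, the negative part of $y$ satisfies $\E y_-\le C\E\rho+\PP(\rho>\rho_0)$, which tends to zero with $\sigma$. The slope of $\theta$ is
\[
\E\Re\big(2iz_1\Phi'_{0,1}(i\eta)\big)=-\frac{2\E[y(1-y^2)]}{1-\eta^2}+O(\sigma).
\]
As $y(1-y^2)\ge c_1y^2-2y_-$, this is at most $-c_0c_1$ for small $\sigma$, uniformly in small $\eta$.
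\end{proof}

\subsection{The effect of one block}
For a standard normal variable $\xi$, let $g(y)=\E|y+\xi|$, and define $y_*>0$ by $\PP(\xi>y_*)=\frac14$. On $[0,\infty)$ the function $g'(y)=\PP(|\xi|\le y)$ is strictly concave, with $g'(0)=0$ and $g'(y_*)=\frac12$. Therefore, for $\kappa>0$ and $A=2y_*/\kappa$, the even function
\begin{equation}\label{q}
q(y)=\frac{y^2}{2A}-\kappa g(y)
\end{equation}
has exactly two minimizers, $\pm y_*$.

Suppose that $a,b$ are given on $[s_2,1]$, that the integral bounds in \eqref{standing} are strict, and that $\kappa=\kappa(s_2)>0$. For $h,\varepsilon>0$, set $s_1=s_2-h$ and $s_0=s_2-2h$. Extend the coefficients to $[s_0,s_2]$ by the \emph{block}
\begin{equation}\label{block}
a(t)=\sqrt{\frac{A\varepsilon}h}\,\chi\Big(\frac{t-s_0}h\Big),\qquad b=\dot B,\qquad B(t)=\frac\varepsilon{\sigma\sqrt h}\,\chi\Big(\frac{t-s_1}h\Big).
\end{equation}
Over the block, $\int a^2=A\varepsilon$ and $\sigma^2\int B^2=\varepsilon^2$.

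\begin{proposition}\label{halving}
For every $\tau>0$, the following hold for all sufficiently small $h$ and all $0<\varepsilon\le h^2$.
\begin{enumerate}
\item[(a)] $\kappa/4\le\kappa(s_0)\le3\kappa/4$.
\item[(b)] Let $|z|\le\varepsilon h$, let $\theta$ be optimal at $(s_0,z)$, and let $p$ be the slope of its continuation at $(s_2,z_{s_2})$. Each of the events $\{|p-\kappa|\le\tau\}$ and $\{|p+\kappa|\le\tau\}$ has probability at least $\frac15$, and their union has probability at least $1-\tau$.
\end{enumerate}
\end{proposition}
\begin{proof}
It suffices to argue along an arbitrary sequence $h\to0$, with arbitrary $\varepsilon\le h^2$, starting points $|z|\le\varepsilon h$ and optimal controls. Constants may depend on $M,\sigma,\kappa$.

\emph{Step 1: the second half.} Here $a=0$. Start at time $s_1$ from $\varepsilon\zeta$, with $\zeta$ in a bounded set. By \eqref{radius}, both $\int|b|$ and $|z_t|$ are at most $C\varepsilon h^{-1/2}$. We have $\int b\,dt=0$ and
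\[
-\int bw\,dt=\sigma\int B\,dW=:\varepsilon\xi,
\]
where $\xi$ is standard normal and independent of $\mathcal F_{s_1}$. Expanding $e^{-iw}$ in \eqref{rotating} gives
\[
e^{-iw_{s_2}}z_{s_2}=\varepsilon(\zeta+i\xi)+O\big(\varepsilon h^{-1/2}\rho^2+\varepsilon^3h^{-3/2}\big).
\]
Since $\E\rho^2\le4h$, it follows that, uniformly in $\zeta$,
\begin{equation}\label{noise}
\E\big|z_{s_2}/\varepsilon-\zeta-i\xi\big|\to0.
\end{equation}
Set $F_j(\zeta)=\varepsilon^{-1}\big(V(s_j,\varepsilon\zeta)-V(s_2,0)\big)$ for $j=0,1,2$. These functions are $C_0$-Lipschitz, and $F_1(\zeta)=\E F_2(z_{s_2}/\varepsilon)$. By the definition of $\kappa$, the symmetry of $V$ and \eqref{noise},
\begin{equation}\label{limits}
F_2(iy)\to-\kappa|y|,\qquad F_1(iy)\to-\kappa g(y),\qquad\text{locally uniformly in }y\in\R.
\end{equation}

\emph{Step 2: the first half.} Here $b=0$. Put $Y=\varepsilon^{-1}\int_{s_0}^{s_1}a\varphi(\theta)dt$. By Lemma \ref{foc}, $\int_{s_0}^{s_1}a|\varphi(\theta)|dt\le2C_0A\varepsilon$. Thus $Y$ is bounded and $|z_t|\le C\varepsilon$. From \eqref{rotating} and \eqref{derivative},
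\begin{equation}\label{push}
|z_{s_1}/\varepsilon-iY|+|\Phi'_{s_0,s_1}(z)-1|\le C(h+\rho).
\end{equation}
The Cauchy--Schwarz inequality gives $\int_{s_0}^{s_1}\theta^2dt\ge\varepsilon Y^2/A$. Dynamic programming and \eqref{limits} now yield
\[
F_0(z/\varepsilon)=\E\Big[\frac1{2\varepsilon}\int_{s_0}^{s_1}\theta^2dt+F_1(z_{s_1}/\varepsilon)\Big]\ge\E q(Y)-o(1).
\]
On the block $\|a\|_\infty\to0$, so the competitor $y_*a/A$ shows that $F_0(z/\varepsilon)\le q(y_*)+o(1)$. Hence $|Y|\to y_*$ in probability.

\emph{Step 3: the slopes.} For $j=1,2$, let $\zeta_j=z_{s_j}/\varepsilon$, and let $p_j$ be the slope of the continuation at $(s_j,z_{s_j})$. By \eqref{super},
\[
F_j(\zeta_j+iu)\le F_j(\zeta_j)+p_ju+C_0\varepsilon u^2/2.
\]
Pass to a subsequence and a Skorokhod representation. We may then assume that $\zeta_1\to i\bar Y$ and $\zeta_2\to i(\bar Y+\bar\xi)$ almost surely, where $\bar Y\in\{\pm y_*\}$ and $\bar\xi$ is an independent standard normal variable. Every limit point of $p_j$ is a supergradient of the corresponding concave function in \eqref{limits}. Since $\bar Y+\bar\xi\ne0$ almost surely,
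\[
p_1\to-\kappa g'(\bar Y)=-\frac\kappa2\sgn\bar Y,\qquad p_2\to-\kappa\sgn(\bar Y+\bar\xi).
\]
Each sign of $\bar Y+\bar\xi$ has probability at least $\frac14$. This proves (b).

For (a), let $z=i\eta$ with $0<\eta\le\varepsilon h$. Lemma \ref{crossing} forces $\bar Y=y_*$. By \eqref{chain} and \eqref{push}, the slope of $\theta$ at $(s_0,i\eta)$ is $\E p_1+o(1)=-\kappa/2+o(1)$. Since the sequence was arbitrary, this holds uniformly in $\eta$, and (a) follows.
\end{proof}

\section{The lower bound on the convergence rate}\label{sec4}
\subsection{The construction of the model}
Let $Z_N(x)=\sqrt N(\mu^N-\mu)([0,x])$. By Donsker's theorem, $Z_N$ converges in law in $L^1(0,2\pi)$ to the Brownian bridge $Z$ associated with $\mu$. Let $\pi_N\to0$ be the Prokhorov distance between their laws. Put $\tau_n=16^{-n}$, and choose integers $N_1<N_2<\cdots$ such that
\begin{equation}\label{Nn}
r_N\le100^{-n},\qquad\pi_N\le\tau_n,\qquad N^{-1/2}\le\tau_n\qquad\text{for }N\ge N_n.
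\end{equation}

Start from Lemma \ref{base}, with $t_0=0$. Given the model on $[t_n,1]$, add a block with parameters $h_n,\varepsilon_n$ for which Proposition \ref{halving} holds with $\tau=\tau_n$, and set $t_{n+1}=t_n-2h_n$. Blocks added afterwards do not change $V(t_n,\cdot)$. Thus
\begin{equation}\label{kappa}
\kappa_n:=\kappa(t_n)\ge4^{-n}\kappa_0>0.
\end{equation}
Let $t_\infty=\lim t_n$ and $e_n=\int_{t_\infty}^{t_n}(Ma+|b|)dt$. We also require that $a$ and $b$ have $C^n$ norm at most $2^{-n}$ on the $n$-th block, and that
\begin{equation}\label{tails}
t_n-t_\infty\le\tau_n^2,\qquad e_n\le\tau_n/N_{n+1},\qquad e_{n+1}\le\varepsilon_nh_n.
\end{equation}
Each bound in \eqref{tails} concerns a sum over blocks, and is known before any of those blocks is chosen. We allot the fraction $2^{-k-1}$ of it to block $k$. Block $k$ is then subject to finitely many conditions, which hold if first $h_k$ and then $\varepsilon_k$ are small enough.

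The resulting coefficients are smooth on $[t_\infty,1]$, and $t_\infty\ge-1$. They satisfy \eqref{standing}, $\int|b|\le1$ and $a\le2\|\chi\|_\infty$. From now on the initial time is $t_\infty$, we write $\ell^\theta=\ell^\theta_{t_\infty}$, and constants $C$ depend only on $M$. The slope at the origin is a Fourier coefficient of the profile:
\begin{equation}\label{fourier}
p(\ell):=\frac d{d\eta}\ell(i\eta)\Big|_{\eta=0}=2\int\ell(e^{ix})\sin x\,\mu(dx).
\end{equation}

Let $\mathcal A_n^\pm$ be the set of functions $\ell_{t_n}^\vartheta$, where $\vartheta$ is optimal at $(t_n,z)$ for some $|z|\le e_n$ and has slope within $\tau_n$ of $\pm\kappa_n$ there. The next lemma shows that both families are almost optimal, while every exact optimum mixes the two. We take $n$ large enough that $\tau_n<\kappa_n$.

\begin{lemma}\label{mixture}
\begin{enumerate}
\item[(a)] If $\ell\in\mathcal A_n^\pm$, then $|p(\ell)\mp\kappa_n|\le C\tau_n$, and there is a control $\theta$ with
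\[
J_\mu(\theta)\le\V(\mu)+Ce_n,\qquad\|\nabla\ell^\theta-\nabla\ell\|_\infty\le C\tau_n.
\]
\item[(b)] Let $\theta^*\in\Opt(\mu)$, and let $\ell_\omega$ be the profile of its continuation at $t_n$. Then $\|\nabla\ell^{\theta^*}-\E\nabla\ell_\omega\|_\infty\le C\tau_n$. There are disjoint events $H^\pm$ on which $\ell_\omega\in\mathcal A_n^\pm$, with $\PP(H^\pm)\ge\frac15$ and $\PP(H^+\cup H^-)\ge1-\tau_n$. In particular, $\mathcal A_n^\pm\ne\emptyset$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\Phi=\Phi_{t_\infty,t_n}$. For any control, \eqref{rotating}--\eqref{derivative} and \eqref{tails} give
\[
|\Phi(0)|\le e_n,\qquad\E\sup_{|z|\le1}\big(|\Phi(z)-z|+|\Phi'(z)-1|\big)\le C\tau_n.
\]
For (a), extend the control $\vartheta$ that defines $\ell$ by zero before $t_n$. The gradient estimates in (a) and (b) follow from \eqref{chain}. Moreover,
\[
J_\mu(\theta)\le J(t_n,0;\vartheta)+C_0e_n\le V(t_n,0)+3C_0e_n,
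\]
while dynamic programming gives $\V(\mu)\ge V(t_n,0)-C_0e_n$. The estimate on $p(\ell)$ follows from the Hessian bound.

For (b), note that $|z_{t_{n+1}}|\le e_{n+1}\le\varepsilon_nh_n$. We apply Proposition \ref{halving}(b) to the continuation of $\theta^*$ at $t_{n+1}$ and take expectations.
\end{proof}

\subsection{The effect of sampling}
\begin{proof}[Proof of Theorem \ref{main}(i)--(iii) for the normalized model]
We have $|J_{\mu^N}-J_\mu|\le C\W_1(\mu^N,\mu)\to0$ almost surely, uniformly over all controls. So (i) follows from Lemma \ref{existence}. In the rest of the proof, $n$ is defined by $N_n\le N<N_{n+1}$, and $N$ is large.

\emph{Step 1: the sample favors one of the two families.} Define
\[
G_N(\ell)=\sqrt N\int\ell(e^{ix})(\mu^N-\mu)(dx)=-\int_0^{2\pi}\partial_x[\ell(e^{ix})]\,Z_N(x)\,dx,\qquad m_N^\pm=\inf_{\ell\in\mathcal A_n^\pm}G_N(\ell).
\]
Define $G$ and $m^\pm$ in the same way from $Z$. The process $G$ is centered Gaussian, and its covariance is the covariance under $\mu$. By \eqref{fourier}, the variable $\xi_0=G(\sin)$, which has variance $\frac12$, is independent of the process $G(\ell-p(\ell)\sin)$. Lemma \ref{mixture}(a) therefore gives
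\[
m^+-m^-=2\kappa_n\xi_0+R_n+O(\tau_n|\xi_0|),
\]
where $R_n$ is independent of $\xi_0$. By \eqref{kappa},
\[
\PP\big(|m^+-m^-|\le2\cdot8^{-n}\big)\le C8^{-n}/\kappa_n+\PP\big(C\tau_n|\xi_0|>8^{-n}\big)\to0.
\]
As a function of $Z\in L^1$, the difference $m^+-m^-$ is Lipschitz, uniformly in $n$. Since $\pi_N\le16^{-n}$, we conclude that with probability tending to one,
\begin{equation}\label{good}
|m_N^+-m_N^-|\ge8^{-n}\qquad\text{and}\qquad\|Z_N\|_{L^1}\le n.
\end{equation}

\emph{Step 2: proof of (ii).} Suppose \eqref{good}, and put $m=\min(m_N^+,m_N^-)$. Note that $J_{\mu^N}(\theta)=J_\mu(\theta)+N^{-1/2}G_N(\ell^\theta)$ and $\sqrt Ne_n\le\tau_n$. The controls in Lemma \ref{mixture}(a) give
\begin{equation}\label{upper}
\sqrt N\big(\V(\mu^N)-\V(\mu)\big)\le m+Cn\tau_n.
\end{equation}
If $\theta\in\mathcal O_N$, then $J_\mu(\theta)\ge\V(\mu)$ and \eqref{upper} imply
\[
G_N(\ell^\theta)\le m+Cn\tau_n+N^{-1/2}.
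\]
On the other hand, for every $\theta^*\in\Opt(\mu)$, Lemma \ref{mixture}(b) gives
\[
G_N(\ell^{\theta^*})\ge\PP(H^+)m_N^++\PP(H^-)m_N^--Cn\tau_n\ge m+\tfrac15|m_N^+-m_N^-|-Cn\tau_n.
\]
Let $u(x)=(\ell^{\theta^*}-\ell^\theta)(e^{ix})$. Subtracting the two estimates,
\[
n\|u'\|_\infty\ge\tfrac15\,8^{-n}-Cn16^{-n}\ge\tfrac1{10}\,8^{-n}.
\]
Since $\|u'\|_\infty^2\le4\|u\|_\infty\|u''\|_\infty$ and $\|u''\|_\infty\le C$, we obtain
\[
\|u\|_\infty\ge\frac{64^{-n}}{Cn^2}\ge100^{-n}\ge r_N.
\]

\emph{Step 3: proof of (iii).} Let $\eta=1/N$, and let $\mu_N^\pm$ be the Poisson kernels with poles $\pm i\eta$. Lemma \ref{mixture}(a), applied to $\mathcal A_n^-$, gives
\[
V(t_\infty,i\eta)\le\V(\mu)+Ce_n+(-\kappa_n+C\tau_n)\eta+C\eta^2.
\]
If $\theta$ is optimal at $(t_\infty,i\eta)$, the left side is at least $\V(\mu)+p(\ell^\theta)\eta-C\eta^2$. Since $e_n\le\tau_n\eta$ and $\eta\le\tau_n$, we get $p(\ell^\theta)\le-\kappa_n+C\tau_n$. Likewise $p(\ell^\theta)\ge\kappa_n-C\tau_n$ if $\theta$ is optimal at $-i\eta$. By \eqref{fourier}, the two sets of optimal profiles are at distance at least $\kappa_n-C\tau_n>2r_N$.

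We finish with Le Cam's two-point argument. The squared Hellinger distance between $(\mu_N^+)^{\otimes N}$ and $(\mu_N^-)^{\otimes N}$ is $O(1/N)$, so their total variation distance tends to zero. An estimator cannot be within $r_N$ of both sets, so its two failure probabilities add up to at least $1-o(1)$.
\end{proof}

\subsection{General parameters and Hypothesis (R)}\label{return}
\begin{lemma}\label{gradient}
Let $f$ be as in \eqref{normal}, with $a\ge0$, $\int a^2\le5\lambda$ and $\int|b|\le1$, and let $U=K(1+\cos2x)$. For all $M,\lambda>0$, $\sigma\in\R$ and $\epsilon\ge0$,
\[
N|\partial_{x_i}V_N^\epsilon|\le\Gamma(K):=4Ke^{40K+2}\qquad\text{a.e.}
\]
\end{lemma}
\begin{proof}
An optimal control $\theta$ exists by the proof of Lemma \ref{existence}, which is unaffected by further additive noises. Switching it off after time $s$, on an $\mathcal F_s$-measurable event, changes the loss by at most $2K$ on that event. Hence $I_s=\frac\lambda{8K}\int_t^s\theta_r^2dr$ satisfies $\E[I_T-I_s\mid\mathcal F_s]\le\frac12$. Iterating, as in Khasminskii's lemma, gives $\E I_T^k\le k!\,2^{-k}$, and so $\E e^{I_T}\le2$. Since
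\[
|\partial_xf|\le2a|\theta|+2|b|\le\frac{\lambda\theta^2}{8K}+\frac{8Ka^2}\lambda+2|b|,
\]
we have $\E|\partial_{x_i}X^i_T|\le2e^{40K+2}$ with the control held fixed. The cost of this control touches $V_N^\epsilon$ from above at the initial point, and $|U'|\le2K$.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{main}]
Let $\sigma,\lambda,T$ be as in the theorem. Fix $M>4\|\chi\|_\infty\Gamma(e^{2\sigma^2T})$. Construct the normalized model with a noise intensity $\sigma_0\le1$ that is small enough for Lemma \ref{base} and satisfies $c:=\sigma_0^2/\sigma^2\le T/2$. Shift its time interval to $[0,T_0]$, where $T_0\le2$.

The substitution $\tilde X_t=X_{t/c}$, $\tilde\theta_t=\theta_{t/c}/\sqrt{\lambda c}$ preserves costs and profiles. It gives a model on $[0,cT_0]$ with noise $\sigma$, weight $\lambda$, and coefficients
\[
\tilde a(t)=\sqrt{\lambda/c}\;a(t/c),\qquad\tilde b(t)=c^{-1}b(t/c),\qquad\tilde M=M/\sqrt{\lambda c}.
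\]
Extend $\tilde a,\tilde b$ by zero to $[0,T]$, and take $K=e^{2\sigma^2(T-cT_0)}$. Then
\[
\E U\big(x+\sigma(W_T-W_{cT_0})\big)=K+\cos2x.
\]
So the final interval only adds a constant to the profiles and the values, and (i)--(iii) carry over.

The model has the form \eqref{family} and satisfies Assumption \ref{analytic}. Lemma \ref{gradient} applies to it for every noise intensity, including zero. Since $\|\partial^2_{\theta\theta}f\|_\infty\le4\lambda\|\chi\|_\infty/M<\lambda/\Gamma(K)$, Hypothesis (R) holds.
\end{proof}

\section{Example: affine dynamics with a unique optimum}\label{sec5}
\begin{proof}[Proof of Theorem \ref{planar}]
Take $b=-\dot B$ in \eqref{plane}, with $B(0)=B(2)=0$. Integration by parts gives $X''_2=x''+\Sigma_2$, where
\[
d\Sigma_t=a\theta_t\,dt+B\,dW_t,\qquad\Sigma_0=0.
\]
If $S_N$ is the average of the signs of the samples, then
\begin{equation}\label{tilt}
J_\mu(\theta)=2+\E\Big[\frac12\int_0^2\theta^2dt+\cos\Sigma_2\Big],\qquad J_{\mu^N}(\theta)=J_\mu(\theta)+\sqrt3\,S_N\,p(\theta),
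\end{equation}
where $p(\theta)=-\E\sin\Sigma_2$ is the slope. Let $v(t,y)$ be the value of the limit problem started from $\Sigma_t=y$. It is even, $1$-Lipschitz and semiconcave in $y$, and the slopes of optimal controls are supergradients. Optimal controls exist as in Lemma \ref{existence}, with tightness now given by the bound on $\E\int\theta^2$. They satisfy
\begin{equation}\label{planarfoc}
\theta_t=a(t)\,\E[\sin\Sigma_2\mid\mathcal F_t].
\end{equation}

\emph{Step 1: the coefficients.} Let $t_n=2^{-n}$ and $\kappa_n=-\partial_yv(t_n,0+)$. On $[1,2]$, take $a=2\chi(t-1)$ and $B=0$. Then $v(1,y)=2+\min_u[(u-y)^2/8+\cos u]$. For $y=0$ the minimizers are nonzero, so $\kappa_0>0$.

On $[t_{n+1},t_n]$, define $a$ and $B$ by \eqref{block}, with $\sigma=1$, $h=2^{-n-2}$ and $\kappa=\kappa_n$. Then
\[
v(t_{n+1},y)=\min_u\Big[\frac{(u-y)^2}{2A\varepsilon_n}+\E v(t_n,u+\varepsilon_n\xi)\Big].
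\]
If $u_n$ is the largest minimizer for $y=0$, then $\kappa_{n+1}=u_n/(A\varepsilon_n)$. By \eqref{planarfoc}, the minimizers $\pm u_n$ give optimal controls with slopes $\mp\kappa_{n+1}$. After rescaling $u$ and the cost by $\varepsilon_n$, the minimization for $y=0$ converges to that of \eqref{q} as $\varepsilon_n\to0$. Hence $u_n/\varepsilon_n\to y_*$, and we can arrange $\kappa_n/4\le\kappa_{n+1}\le3\kappa_n/4$.

By semiconcavity, there is $\delta_n>0$ such that all optimal slopes at $(t_n,y)$ with $|y|\le\delta_n$ have modulus at most $\kappa_n+\tau_n$. As in Section \ref{sec4}, choose the amplitudes so small that $a,B$ are smooth and
\[
e_n:=\int_0^{t_n}a^2dt+\Big(\int_0^{t_n}B^2dt\Big)^{1/2}\le\tau_n\min(\delta_n,1/N_{n+1}),
\]
with $\tau_n$ and $N_n$ as in \eqref{Nn}.

\emph{Step 2: uniqueness and convergence.} For an optimal control, \eqref{planarfoc} gives $\E|\Sigma_{t_n}|\le e_n$. By Markov's inequality, $|p(\theta)|\le\kappa_n+2\tau_n$ for every $n$, so $p(\theta)=0$. Using \eqref{planarfoc} again, $\E\Sigma_t=0$ for all $t$.

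Take two optimal controls $\theta,\theta'$, coupled conditionally independently given $W$, with paths $\Sigma,\Sigma'$. Exchanging the controls where $\Sigma<\Sigma'$ produces the paths $\Sigma\vee\Sigma'$ and $\Sigma\wedge\Sigma'$. The sum of the two costs is unchanged, so both paths are optimal. Therefore
\[
\E|\Sigma_t-\Sigma'_t|=\E(\Sigma_t\vee\Sigma'_t)-\E(\Sigma_t\wedge\Sigma'_t)=0.
\]
Both controls vanish where $a=0$, so $\theta=\theta'$. By the Yamada--Watanabe argument, there is a unique optimal control $\theta^*$, and it is adapted to $W$.

By compactness and uniqueness, along any minimizing sequence $(W,\theta^k)$ converges in law to $(W,\theta^*)$, with the weak topology on the controls. The terminal costs then converge, hence so do the $L^2$ norms. Since $\theta^*$ is a function of $W$, we also have $\E\int\theta^k\theta^*dt\to\E\int(\theta^*)^2dt$. This gives convergence in $L^2$. It applies to $\mathcal O_N$ because $S_N\to0$ almost surely.

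\emph{Step 3: the lower bound.} Take the optimal controls at $(t_n,0)$ with slopes $\pm\kappa_n$, and extend them by zero before $t_n$. Their slopes change by at most $e_n$, and their excess cost is at most $2e_n$. Comparing $\theta\in\mathcal O_N$ with them in \eqref{tilt}, we get
\[
|p(\theta)|\ge\kappa_n-e_n-\frac{2e_n+1/N}{\sqrt3\,|S_N|}.
\]
Let $N_n\le N<N_{n+1}$. With probability tending to one, $|S_N|\ge N^{-2/3}$. The last term is then at most $2N^{-1/3}\le2\cdot6^{-n}$. Since $\kappa_n\ge4^{-n}\kappa_0$, for large $N$ we obtain
\[
\|a\|_\infty\,\E\int_0^2|\theta_t-\theta_t^*|\,dt\ge|p(\theta)-p(\theta^*)|\ge\kappa_n/2\ge\|a\|_\infty\,r_N.\qedhere
\]
\end{proof}

\appendix
\section{The problem without noise}
The following is an application of Simon's reduction \cite{Simon}. It uses the classical {\L}ojasiewicz inequality \cite{BM}: if $j$ is real analytic near $0\in\R^k$ and $j(0)=0$, then $\operatorname{dist}(\xi,j^{-1}(0))\le C|j(\xi)|^\alpha$ near $0$, for some $C>0$ and $\alpha\in(0,1]$.

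\begin{proof}[Proof of Proposition \ref{deterministic}]
\emph{Step 1: existence and compactness.} By (R) and the density of empirical measures, the value at each time is $\Gamma$-Lipschitz for $\W_1$. Given $\nu$, an optimal relaxed control exists and has the same value. Let $X_t(x)$ be its flow, let $p_t(x)$ be the derivative of $U(X_T(x))$ with respect to the state at time $t$, and set
\[
h(t,\theta)=\int f(t,\theta,X_t(x))\,p_t(x)\,\nu(dx).
\]
By the maximum principle, for a.e.\ $t$ the relaxed control is concentrated on the minimizers of $\lambda\theta^2/2+h(t,\theta)$. See \cite{Warga} for these facts.

Its restriction to $[t,T]$ is optimal for $\nu_t=(X_t)_\#\nu$. Using it from $(\mathrm{id}+\delta u)_\#\nu_t$ and letting $\delta\to0$ gives $|\int u(X_t)p_t\,d\nu|\le\Gamma\|u\|_\infty$ for bounded continuous $u$. Hence $|\partial^2_{\theta\theta}h|\le\Gamma\|\partial^2_{\theta\theta}f\|_\infty<\lambda$. The control is therefore an ordinary one, given by the unique root of $\lambda\theta+\partial_\theta h(t,\theta)=0$. Since $\partial_\theta h$ is bounded and Lipschitz in $t$, uniformly in $\nu$, all optimal controls lie in one compact subset of $E=C([0,T])$.

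\emph{Step 2: a local estimate.} For $\theta\in E$, the $L^2$ gradient of $J_\nu$ is $D_\nu(\theta)(t)=\lambda\theta_t+\partial_\theta h(t,\theta_t)$, with $X,p$ computed from $\theta$. By Assumption \ref{analytic}, $J_\nu$ and $D_\nu:E\to E$ are analytic, and
\[
|J_\nu(\theta)-J_\mu(\theta)|+\|D_\nu(\theta)-D_\mu(\theta)\|_\infty\le C\W_1(\nu,\mu).
\]
Fix $\theta^*\in\Opt(\mu)$. The operator $H=D_\mu'(\theta^*)$ is symmetric for the $L^2$ product. It is the sum of multiplication by $\lambda+\partial^2_{\theta\theta}h(t,\theta_t^*)>0$ and an operator that maps bounded sets to bounded sets of Lipschitz functions. So $H$ is Fredholm of index zero. If $\Pi$ is the $L^2$ projection onto $\ker H$, then $H+\Pi$ is injective, hence invertible.

Let $\Psi$ be the analytic local inverse of $\theta\mapsto D_\mu(\theta)+\Pi(\theta-\theta^*)$, and put $j=J_\mu\circ\Psi-\V(\mu)$ near $0\in\ker H$. Let $\theta\in\Opt(\nu)$ be close to $\theta^*$, and put $\xi=\Pi(\theta-\theta^*)$. Since $D_\nu(\theta)=0$ and $J_\mu(\theta)\le\V(\mu)+C\W_1(\nu,\mu)$,
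\[
\|\theta-\Psi(\xi)\|_\infty\le C\W_1(\nu,\mu),\qquad0\le j(\xi)\le C\W_1(\nu,\mu).
\]
The map $\Psi$ sends zeros of $j$ into $\Opt(\mu)$, so the {\L}ojasiewicz inequality gives the desired bound for such $\theta$.

\emph{Step 3: conclusion.} Finitely many of these neighborhoods cover $\Opt(\mu)$. By Step 1, they cover $\Opt(\nu)$ when $\W_1(\nu,\mu)$ is small. For the remaining $\nu$, the estimate follows from the uniform bound on optimal controls.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BM} E. Bierstone and P. D. Milman. Semianalytic and subanalytic sets. \emph{Publ. Math. IH\'ES} 67, 1988.
\bibitem{BCL} L. Bo, A. Capponi and H. Liao. Large sample mean-field stochastic optimization. \emph{SIAM J. Control Optim.} 60, 2022. See also arXiv:1906.08894.
\bibitem{BCFH} B. Bonnet, C. Cipriani, M. Fornasier and H. Huang. A measure theoretical approach to the mean-field maximum principle for training NeurODEs. \emph{Nonlinear Anal.} 227, 2023.
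\bibitem{CR} A. M. G. Cox and B. A. Robinson. SDEs with no strong solution arising from a problem of stochastic control. arXiv:2205.02519.
\bibitem{DD} S. Daudin and F. Delarue. Genericity of Polyak--{\L}ojasiewicz inequalities for entropic mean-field neural ODEs. arXiv:2507.08486.
\bibitem{Devroye} L. Devroye. Any discrimination rule can have an arbitrarily bad probability of error for finite sample size. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 4, 1982.
\bibitem{EHL} W. E, J. Han and Q. Li. A mean-field optimal control formulation of deep learning. \emph{Res. Math. Sci.} 6, 2019.
\bibitem{ENJ} N. El Karoui, D. H. Nguyen and M. Jeanblanc-Picqu\'e. Compactification methods in the control of degenerate diffusions: existence of an optimal control. \emph{Stochastics} 20, 1987.
\bibitem{ET} N. El Karoui and X. Tan. Capacities, measurable selection and dynamic programming. Part II: application in stochastic control problems. arXiv:1310.3364.
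\bibitem{Isobe} N. Isobe. A convergence result of a continuous model of deep learning via {\L}ojasiewicz--Simon inequality. arXiv:2311.15365.
\bibitem{JSS} J.-F. Jabir, D. \v Si\v ska and {\L}. Szpruch. Mean-field neural ODEs via relaxed optimal control. arXiv:1912.05475.
\bibitem{LMMZ} H. Liao, A. R. M\'esz\'aros, C. Mou and C. Zhou. Convergence analysis of controlled particle systems arising in deep learning: from finite to infinite sample size. arXiv preprint, first posted April 2024.
\bibitem{MMS} S. A. Marvel, R. E. Mirollo and S. H. Strogatz. Identical phase oscillators with global sinusoidal coupling evolve by M\"obius group action. \emph{Chaos} 19, 2009.
\bibitem{MM} O. Melnikov and J. Milz. Convergence rates for ensemble-based solutions to optimal control of uncertain dynamical systems. arXiv:2407.18182.
\bibitem{Simon} L. Simon. Asymptotics for a class of non-linear evolution equations, with applications to geometric problems. \emph{Ann. of Math.} 118, 1983.
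\bibitem{Tsirelson} B. S. Tsirelson. An example of a stochastic differential equation having no strong solution. \emph{Theory Probab. Appl.} 20, 1975.
\bibitem{Warga} J. Warga. \emph{Optimal Control of Differential and Functional Equations}. Academic Press, 1972.
\bibitem{WS} S. Watanabe and S. H. Strogatz. Constants of motion for superconducting Josephson arrays. \emph{Physica D} 74, 1994.
\end{thebibliography}
\end{document}
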